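\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RWF}{\mathcal{RWF}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\Rset}{\id{Rset}}
\newcommand{\Wset}{\id{Wset}}
\newcommand{\Dset}{\id{Dset}}
\newcommand{\TryC}{\id{tryC}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\comm}{\mathsf{committed}}
\newcommand{\abo}{\mathsf{aborted}}
\newcommand{\CAS}{\mathrm{CAS}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Tight Bounds on Partial Wait-Freedom in\\ Disjoint-Access-Parallel Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

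\begin{document}
\maketitle

\begin{abstract}
In a \emph{partially wait-free} transactional memory (TM), read-only transactions commit wait-free, and the others have to commit only when no transaction is concurrent with them. Kuznetsov and Ravi proved that if such a TM is strictly serializable and weakly disjoint-access parallel, then a read-only transaction with $m$ reads can be forced to perform $m-1$ expensive synchronization patterns (RAWs or AWARs). They conjectured that their bound is not tight.

We settle the question in their model of deterministic TMs with dynamic data sets. For $n\ge3$ processes, the optimal worst-case number of patterns lies between $m+\min\{m,\lfloor (n-3)/2\rfloor\}$ and $m+\min\{m,n-1\}$. It is \emph{exactly} $2m$ if $n\ge 2m+3$, and also if $n\ge5$ and every operation is required to return when it runs alone. For $n\ge4$, no number of fences suffices: the TM needs base objects whose readable versions have consensus number at least $n-2$. When operations must return if run alone, we also prove that the optimal number of memory stalls is $\Theta(mn)$, and we obtain a sharp tradeoff. With $2m$ patterns for readers, a transaction that only writes one item takes $\Omega(n)$ steps in the worst case. With $2m+1$ patterns, it can take $O(1)$ steps.
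\end{abstract}

\section{Introduction}
\label{sec:intro}

A transactional memory (TM) lets processes group their accesses to shared data items into \emph{transactions}, each of which either commits or aborts without effect. The TM is built from low-level \emph{base objects}, and it is expected to be \emph{strictly serializable}: the committed transactions must be explained by a sequential order that agrees with real time.

Two further properties are desirable when most transactions only read. The first is that read-only transactions commit wait-free. Kuznetsov and Ravi~\cite{KR14} write $\RWF$ for the class of strictly serializable TMs that guarantee this, and that commit an updating transaction at least when nothing runs concurrently with it. The second is \emph{weak disjoint-access parallelism} (weak DAP)~\cite{AHM11}, which forbids memory contention between transactions that are not connected through their data sets.

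The cost of combining these properties is measured in~\cite{KR14} by counting two patterns~\cite{AGK11}. A \emph{read-after-write} (RAW) calls for a memory fence, and an \emph{atomic write-after-read} (AWAR) is an instruction such as compare-and-swap. The main theorem of~\cite{KR14} states that, in every weak DAP TM in $\RWF$, some read-only transaction with $m$ reads performs $\Omega(m)$ patterns. Its proof gives $m-1$. The authors conjectured that the bound is not tight, and asked whether there is a tradeoff between the costs of read-only and updating transactions.

This paper answers both questions in the same model, in which TMs are deterministic and data sets are not known in advance. Let $n$ be the number of processes. Some of our statements assume \emph{obstruction-free (OF) TM-liveness}: an operation that runs alone eventually returns, although it may abort.

First, we show that fences cannot replace atomic instructions. Concurrent readers have to agree on whether a pending update has taken effect, and they have to do so wait-free. It follows that, for $n\ge4$, every weak DAP TM in $\RWF$ uses a base object whose readable version has consensus number at least $n-2$. In particular, reads and writes do not suffice. With OF TM-liveness, \emph{each} of the $m$ reads of one transaction can be forced to apply an AWAR to such an object and to be stalled there by $n-3$ processes (Theorem~\ref{th:cons}). This gives $\Omega(mn)$ memory stalls.

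We then prove our main result (Theorem~\ref{th:main}). For $n\ge3$, every weak DAP TM in $\RWF$ has a read-only transaction with $m$ reads that performs at least
\[
m+\min\{m,\lfloor (n-3)/2\rfloor\}
\]
non-overlapping patterns. With OF TM-liveness, the bound is $2m$ for every $n\ge5$. Informally, a read needs one pattern to announce itself and another to agree with other readers. The difficulty is that a single AWAR might serve both purposes. We show that it cannot do so for both of two unrelated readers.

Next, we show that a TM with OF TM-liveness can attain $2m$ only at the expense of its writers. For $n\ge6$, some transaction that just writes one item, with no concurrency, must then access $\Omega(n)$ base objects (Theorem~\ref{th:trade}).

Finally, we give matching implementations from registers and compare-and-swap (Theorem~\ref{th:upper}). Thus the conjecture of~\cite{KR14} is false as a statement about the order of growth in $m$, while the true count is twice the known one under the conditions shown below. All entries concern weak DAP TMs in $\RWF$.

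\begin{center}\small
\begin{tabular}{llll}
\hline
Measure & Assumptions & Lower bound & Upper bound\\
\hline
Patterns, $m$ reads & $n\ge3$ & $m+\min\{m,\lfloor\frac{n-3}{2}\rfloor\}$ & $m+\min\{m,n-1\}$\\
Patterns, $m$ reads & $n\ge 2m+3$ & $2m$ & $2m$\\
Patterns, $m$ reads & OF TM-liveness, $n\ge5$ & $2m$ & $2m$\\
Stalls, $m$ reads & OF TM-liveness, $n\ge4$ & $m(n-3)$ & $O(mn)$\\
\hline
\end{tabular}
\end{center}

\head{Roadmap.}
Sections~\ref{sec:model} and~\ref{sec:classes} give the model, the TM classes and three auxiliary lemmas. Section~\ref{sec:cons} treats consensus numbers and stalls, Section~\ref{sec:main} proves the main bound, and Section~\ref{sec:trade} proves the tradeoff. The implementations appear in Section~\ref{sec:upper}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:disc} lists open questions.

\section{Model}
\label{sec:model}

We use the model of~\cite{KR14}.

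\head{TM interface.}
Data items are called \emph{t-objects}. Each has initial value $0$ and can also hold $1$, and possibly other values. As in~\cite{KR14}, a lower bound may use as many t-objects as it needs. A transaction $T_k$, with a unique identifier $k$, performs a sequence of \emph{t-operations}. A t-read $\id{read}_k(X)$ returns a value, a t-write $\id{write}_k(X,v)$ returns $\id{ok}$, and $\TryC_k$ returns $C_k$ (commit). Any of them may return $A_k$ (abort) instead. A transaction that has returned $C_k$ or $A_k$ is \emph{t-complete} and takes no more steps.

\head{TM implementations.}
There are $n$ asynchronous processes, each running one transaction at a time. A process is \emph{idle} if all its transactions so far are t-complete. Processes follow deterministic algorithms and may keep local state between transactions. They communicate by applying atomic \emph{primitives} to base objects. A primitive acts on one base object and is given by an update function and a response function of that object's state.

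A primitive is \emph{trivial}, or a \emph{read}, if it never changes the state. A nontrivial primitive is a \emph{write} if both its functions are constant. Every other nontrivial primitive is an \emph{AWAR}. Base objects may have any size and support any primitives.

\head{Executions and configurations.}
An \emph{event} is an invocation or response of a t-operation, or an application of a primitive together with its response. An \emph{execution} is a sequence of events that the implementation can produce from its initial configuration. The \emph{memory} after an execution consists of the states of all base objects. A transaction runs \emph{solo} in a fragment that contains only its events. An execution ends in a \emph{t-quiescent} configuration if all processes are idle after it.

The sets $\Rset(T)$ and $\Wset(T)$ contain the t-objects on which $T$ has invoked t-reads and t-writes, respectively, in the execution under consideration. Their union is the \emph{data set} $\Dset(T)$. We call $T$ \emph{read-only} if $\Wset(T)=\emptyset$, \emph{updating} otherwise, and \emph{write-only} if $\Rset(T)=\emptyset$.

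\head{Transaction orders.}
$T$ precedes $T'$ in \emph{real time} if $T$ is t-complete before the first event of $T'$. Two transactions are \emph{concurrent} if neither precedes the other.

\head{Contention.}
Two events \emph{contend} if they access the same base object and at least one is nontrivial. Two transactions \emph{concurrently contend} after $E$ if they are poised to apply contending events after $E$. An event on a base object $b$ incurs $s$ \emph{stalls} if it is immediately preceded by $s$ nontrivial events on $b$ by distinct other processes~\cite{EHS12}. A transaction incurs the sum of the stalls of its events.

\head{Consensus number.}
A base object has \emph{consensus number} at least $k$ if $k$ processes can solve wait-free consensus using registers and copies of the object~\cite{Her91}. Throughout, we mean the readable version of the object: a copy may start in any state, and its state can be read. Registers have consensus number $1$, while test-and-set, swap and fetch-and-add objects have consensus number $2$~\cite{Her91}.

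\section{TM classes}
\label{sec:classes}

\head{TM correctness.}
A \emph{serialization} of a finite execution is a total order on its committed transactions, together with some of the transactions whose $\TryC$ is pending. The order must respect real time. Moreover, when the transactions are performed in this order, every t-read must return the latest value written to its t-object, or $0$ if there is none. A TM is \emph{strictly serializable} if each of its finite executions has a serialization.

\begin{definition}[The class $\RWF$~\cite{KR14}]
A TM belongs to $\RWF$ if it is strictly serializable and satisfies two progress conditions.
\begin{itemize}
\item \emph{Wait-free read-only transactions.} Each t-operation of a transaction that has invoked no t-write returns a non-abort response within finitely many of its own steps.
\item \emph{Sequential progress.} A transaction that is run solo from a t-quiescent configuration, up to and including $\TryC$, commits after finitely many steps.
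\end{itemize}
\end{definition}

\head{TM-liveness.}
The class $\RWF$ allows an updating transaction to wait for others. A TM provides \emph{OF TM-liveness} if, after any finite execution, every t-operation that runs solo returns some response. It provides \emph{wait-free TM-liveness} if every t-operation returns some response within finitely many of its own steps~\cite{KR15}. Neither condition restricts aborts.

\head{Disjoint-access parallelism.}
The graph $G(T,T',E)$ has an edge between two t-objects if both belong to the data set of one transaction that is $T$, is $T'$, or is concurrent with one of them in $E$. A TM is \emph{weak DAP} if $T$ and $T'$ concurrently contend after $E$ only when their data sets intersect or are joined by a path in $G(T,T',E)$.

For the lower bounds, a simpler notion suffices. Given a sequence of events, join two transactions whenever their data sets in that sequence intersect. Transactions in different connected components are \emph{separated}. In a weak DAP TM, transactions that are separated in $E$ do not concurrently contend after $E$.

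Until the end of Section~\ref{sec:trade}, $M$ is a weak DAP TM in $\RWF$, and executions are finite executions of $M$. Our first lemma extends a standard one~\cite{AHM11,KR14} from two transactions to two groups.

\begin{lemma}
\label{lm:indep}
Let $E\cdot\alpha$ and $E\cdot\beta$ be executions, where no process has events in both $\alpha$ and $\beta$. Suppose that, in the sequence $E\cdot\alpha\cdot\beta$, each transaction with events in $\alpha$ is separated from each transaction with events in $\beta$. Then no event of $\alpha$ contends with an event of $\beta$. Consequently, $E\cdot\alpha\cdot\beta$ and $E\cdot\beta\cdot\alpha$ are executions that end in the same configuration.
\end{lemma}
\begin{proof}
Suppose that the $i$th event of $\alpha$ contends with the $j$th event of $\beta$, with $i+j$ minimal. Let $\alpha'$ and $\beta'$ be the prefixes that precede these events. No event of $\alpha'$ contends with one of $\beta'$, so $E\cdot\alpha'\cdot\beta'$ is an execution. After it, two separated transactions concurrently contend, which contradicts weak DAP.
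\end{proof}

We reserve one process $z$ and one t-object $Y$. An execution is \emph{clean} if it has no event of $z$ and no t-operation on $Y$. A t-object other than $Y$ is \emph{fresh} after $E$ if $E$ has no t-operation on it. A transaction is \emph{ready} after $E$ if it is read-only, has no pending t-operation and has not invoked $\TryC$. This includes a transaction that an idle process is about to start.

\begin{lemma}
\label{lm:writer}
Let $q$ be idle after $E$, and let $U$ be a new transaction of $q$ that writes to some fresh t-objects and invokes $\TryC$. Then $U$ commits when run solo after $E$, provided that
\begin{enumerate}[label=(\alph*)]
\item $q$ has no events in $E$, or
\item every updating transaction in $E$ is t-complete.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By sequential progress, $U$ commits in its solo run $\pi$ from the initial configuration. Lemma~\ref{lm:indep}, applied to the extensions $E$ and $\pi$ of the empty execution, shows that $E\cdot\pi$ is an execution.

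(b) Let $\alpha$ extend $E$ by committing the unfinished read-only transactions one at a time, without invoking new t-reads. The resulting configuration is t-quiescent, so $U$ commits in a finite solo run $\pi$ after $E\cdot\alpha$. Since $U$ is separated from every other transaction, Lemma~\ref{lm:indep} shows that every finite prefix of its solo run after $E$ also extends $E\cdot\alpha$. By determinism, that run is $\pi$.
\end{proof}

The next lemma says that a reader which may still read must be prepared to follow every committed transaction. Its proof isolates the reordering argument of~\cite{KR14}.

\begin{lemma}
\label{lm:last}
Let $E$ be clean and let $A$ be ready after $E$. Then $E$ has an extension, whose only new t-write is on $Y$, with a serialization in which $A$ follows every transaction that is committed in $E$.
\end{lemma}
\begin{proof}
Let $\delta$ be the solo run, from the initial configuration, of a transaction $T_Y$ of $z$ that writes $1$ to $Y$ and commits. By Lemma~\ref{lm:indep}, $\delta\cdot E$ and $E\cdot\delta$ are executions that end in the same configuration. Let $\gamma$ be the solo run from this configuration in which $A$ reads $Y$ and commits.

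In $\delta\cdot E\cdot\gamma$, $T_Y$ precedes $A$ in real time, so the t-read of $Y$ in $\gamma$ returns $1$. Hence $A$ follows $T_Y$ in any serialization of $E\cdot\delta\cdot\gamma$. In this execution, all transactions committed in $E$ precede $T_Y$ in real time.
\end{proof}

\section{On the cost of agreement among readers}
\label{sec:cons}

In this section, we show that t-reads which overlap an update have to solve consensus. We use the following family of executions.

\begin{definition}[Contest]
A \emph{contest} after a clean execution $E$ consists of
\begin{itemize}
\item a nonempty finite set $W$ of fresh t-objects;
\item a new transaction $U$, the \emph{writer}, which writes $1$ to each member of $W$ and invokes $\TryC$, and whose solo run $t_1\cdots t_K$ after $E$ ends with a commit;
\item $k\ge2$ ready transactions, the \emph{readers}, each assigned one member of $W$.
\end{itemize}
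These transactions belong to distinct processes other than $z$. A \emph{node} is an execution that extends $E$ by at most $K$ events of $U$ and, for each reader, a prefix of one t-read of its assigned t-object, interleaved arbitrarily.
\end{definition}

The nodes form a finitely branching tree with root $E$. Since t-reads are wait-free, the tree has no infinite branch, and so it is finite. We say that a reader \emph{returns} when its assigned t-read does. Such a reader is ready again.

\begin{lemma}
\label{lm:agree}
All readers that have returned in a node have returned the same value, which is $0$ or $1$. The value is $0$ if $U$ has no events in the node, and $1$ if $U$ is committed in it.
\end{lemma}
\begin{proof}
Only $U$ writes to members of $W$, and if $U$ belongs to a serialization, then it has written to all of them. Thus a reader in a serialization returns $1$ if it follows $U$, and $0$ otherwise. Applying Lemma~\ref{lm:last} to a reader that has returned gives all the assertions except agreement.

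Suppose that $A$ returned $0$ and $B$ returned $1$. Let $B$ commit solo, and apply Lemma~\ref{lm:last} to $A$ in the resulting clean execution. In the serialization obtained, $U$ precedes $B$ and $B$ precedes $A$. Then $A$ must have returned $1$, a contradiction.
\end{proof}

We can now use valency~\cite{FLP85,Her91}. A node is \emph{$a$-valent} if $a$ is the only value returned in its subtree, and \emph{bivalent} if both values are returned there. By Lemma~\ref{lm:agree}, the root is bivalent, and no reader has returned in a bivalent node.

\begin{lemma}
\label{lm:crit}
The subtree of any bivalent node contains a node after which all $k$ readers are poised to apply AWARs to the same base object $b$. This object has consensus number at least $k$.
\end{lemma}
\begin{proof}
Let $D$ be a deepest bivalent node of the subtree. Call a transaction $x$ \emph{active} if appending its next event to $D$ gives a node, written $Dx$. All readers are active, and $U$ may be. The \emph{team} of $x$ is the valency of $Dx$. Both teams are nonempty.

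Two nodes cannot have opposite valencies if they have the same memory and some reader has the same events in both, because that reader returns the same value when run solo from either. Let $x$ and $y$ be on opposite teams. We exclude three cases.
\begin{itemize}
\item The event of $x$ leaves the memory unchanged. Then $Dxy$ and $Dy$ have the same memory, and a reader other than $x$ has the same events in both.
\item The events of $x$ and $y$ access different base objects. Then $Dxy$ and $Dyx$ have the same memory, and every reader has the same events in both.
\item They access the same base object, and the event of $x$ is a write. Then $Dyx$ and $Dx$ have the same memory, and a reader other than $y$ has the same events in both.
\end{itemize}
The required readers exist because $k\ge2$. Since $x$ and $y$ were arbitrary, all active transactions are poised to apply AWARs to one base object $b$.

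For the consensus number, we use the standard reduction through teams (see~\cite{Rup00}). Take a copy of $b$ in its state after $D$, and one \emph{player} for each reader, on that reader's team. A player applies its reader's pending primitive to the copy and then reads the copy. If $U$ is active, we make one change. Choose a reader $y$ on the team opposite to $U$, and a reader $x\ne y$. The player of $x$ is placed on the team of $U$, and applies the primitive of $U$ before that of $x$. In either case, both teams have players.

When a player reads the copy, the primitives applied so far define a descendant $D'$ of $D$. The valency of $D'$ is the team of the player that moved first. The reading player knows the memory after $D'$, as only $b$ has changed, and it knows its reader's local state. It can therefore compute the value that its reader returns solo after $D'$. So every player learns the team of the first mover.

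Consensus for $j\le k$ processes follows by induction on $j$, the case $j=1$ being trivial. Let the processes act as $j$ players that include both teams. Each team has fewer than $j$ members and first agrees on one of its inputs. Each process writes this value to its team's register, plays as above, and decides the value in the register of the first mover's team.
\end{proof}

\begin{theorem}
\label{th:cons}
Let $M\in\RWF$ be weak DAP and let $m\ge1$. Put $k=n-2$ if $M$ provides OF TM-liveness, and $k=n-m-1$ otherwise. If $k\ge2$, then $M$ has an execution in which a read-only transaction performs $m$ t-reads, each containing an AWAR that is applied to a base object of consensus number at least $k$ and incurs at least $k-1$ stalls.
\end{theorem}
\begin{proof}
Besides $z$, take one process to run a transaction $A$, and $k-1$ helper processes. The remaining processes run writers. There is one such process if $M$ provides OF TM-liveness, and there are $m$ otherwise. We build a clean execution in $m$ rounds. Between rounds, $A$ is ready and the helpers are idle. With OF TM-liveness, all writers are also t-complete between rounds.

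In each round, consider a contest on one fresh t-object whose readers are $A$ and a new transaction of each helper. With OF TM-liveness, the writer commits solo by Lemma~\ref{lm:writer}(b). Otherwise, we run it on a process not used before and apply Lemma~\ref{lm:writer}(a).

Go to the node given by Lemma~\ref{lm:crit}. Schedule the AWARs of the $k-1$ helpers, followed by that of $A$. Then finish all the t-reads and commit the helpers' transactions. With OF TM-liveness, also run the writer solo until it is t-complete. This gives $A$ one more t-read of the required kind and restores the conditions for the next round.
\end{proof}

With OF TM-liveness, the transaction thus incurs at least $m(n-3)$ stalls. Even without it, $n=2m+2$ processes can force $m^2$ stalls. For $m=1$, both cases of the theorem have $k=n-2$, which gives the following.

\begin{corollary}
\label{cr:rw}
For $n\ge4$, every weak DAP TM in $\RWF$ uses a base object of consensus number at least $n-2$. In particular, no such TM uses only reads and writes. For $n\ge5$, none can be built from registers, test-and-set objects, swap objects and fetch-and-add objects.
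\end{corollary}

\section{A tight lower bound on expensive synchronization}
\label{sec:main}

In this section, we force t-reads to perform two patterns each.

\begin{definition}[RAW/AWAR metric~\cite{AGK11,KR11,KR14}]
A \emph{RAW} of a transaction consists of a write to a base object $b$ and a later read of a base object $b'\ne b$, with no write to $b'$ by that transaction in between. A \emph{pattern} is a RAW or an AWAR. The \emph{number of patterns} of a transaction in a fragment is the length of a longest sequence of its patterns in which each ends before the next begins.
\end{definition}

A solo fragment of a t-operation is \emph{blind} if each of its primitives is a write, or a read of a base object written earlier in the fragment. A blind fragment does not depend on the memory in which it starts: a process that runs solo from the same local state performs the same events.

We use the following observation from~\cite{AGK11}.
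\begin{quote}
$(*)$\quad A solo fragment of a t-operation with no pattern has the form $\rho\cdot\varphi$, where $\rho$ contains no nontrivial primitive and $\varphi$ is blind.
\end{quote}
To see this, let $\varphi$ start at the first nontrivial primitive, or be empty if there is none. All nontrivial primitives in $\varphi$ are writes. A read of a base object not yet written in $\varphi$ would form a RAW with the first of them.

The key lemma shows that, of two unrelated groups of readers, one can be made to spend a pattern per member while the outcome of the contest is still open.

\begin{lemma}
\label{lm:slide}
Consider a contest after $E$ with $W=\{X_1,X_2\}$, whose readers are the members of two disjoint nonempty groups $G_1,G_2$ and one more transaction $R$. Members of $G_c$ are assigned $X_c$, and $R$ is assigned $X_1$. Suppose that the members of $G_1\cup G_2$ are pairwise separated in $E$. Then there are $c\in\{1,2\}$ and a node $F$ such that:
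\begin{enumerate}[label=(\roman*)]
\item in $F$, each member of $G_c$ has performed a pattern within its assigned t-read;
\item no reader outside $G_c$ applies a nontrivial primitive between $E$ and $F$;
\item for each $a\in\{0,1\}$, $F$ can be extended, without events of $G_c$, to a node in which $R$ returns $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $A\in G_1\cup G_2$, let $\alpha_A$ be the solo run of its assigned t-read after $E$. The \emph{preamble} of $A$ is the longest prefix of $\alpha_A$ with no nontrivial primitive. The \emph{announcement} of $A$ is the longest blind fragment of $\alpha_A$ that starts right after the preamble, together with the next event if that event is an AWAR.

Once $A$ has performed its preamble, it can run its announcement solo from any memory. It always applies the same primitives to the same base objects, and only the response of a final AWAR may vary. Note also that an announcement applies a nontrivial primitive to every base object that it accesses.

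Let $O_c$ be the set of base objects accessed by the announcements of $G_c$. Any $A\in G_1$ and $B\in G_2$ are separated in $E\cdot\alpha_A\cdot\alpha_B$, because $X_1$ and $X_2$ are distinct and fresh. Lemma~\ref{lm:indep} therefore gives
\[
O_1\cap O_2=\emptyset .
\]

Let $P$ be the concatenation of all the preambles. It does not change the memory, so
\[
D_i=E\cdot P\cdot t_1\cdots t_i
\]
is a node for $0\le i\le K$. Let $\sigma_c$ be the schedule in which the members of $G_c$ run their announcements one after another, in a fixed order. It applies a fixed sequence of primitives to objects in $O_c$. For a node $N$ in which $R$ has no events after $E$, let $r(N)$ be the value that $R$ returns when run solo after $N$. This value depends only on the memory after $N$.

\begin{claim}
There are $i$, $c$ and a node $N$, obtained from $D_i\sigma_c$ without events of $G_c$ or $R$, such that $r(N)\ne r(D_i\sigma_c)$.
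\end{claim}
\begin{proof}
Suppose not. Since $O_1$ and $O_2$ are disjoint, $D_i\sigma_1\sigma_2$ and $D_i\sigma_2\sigma_1$ have the same memory. Hence
\[
r(D_i\sigma_1)=r(D_i\sigma_1\sigma_2)=r(D_i\sigma_2\sigma_1)=r(D_i\sigma_2).
\]
Call this value $r_i$. For $i<K$, the event $t_{i+1}$ accesses at most one base object, so for some $c$ it accesses no member of $O_c$. Then $D_i\sigma_c t_{i+1}$ is a node with the same memory as $D_{i+1}\sigma_c$, and
\[
r_i=r(D_i\sigma_c)=r(D_i\sigma_c t_{i+1})=r(D_{i+1}\sigma_c)=r_{i+1}.
\]
Thus $r_0=r_K$. But $U$ has no events in $D_0$ and is committed in $D_K$, so Lemma~\ref{lm:agree} gives $r_0=0$ and $r_K=1$.
\end{proof}

For these $i$ and $c$, the node $D_i\sigma_c$ satisfies (ii) and (iii). In particular, it is bivalent, so no member of $G_c$ has returned in it.

Let $A\in G_c$. If its announcement ends with an AWAR, then $A$ has performed a pattern. Otherwise, by maximality of the blind fragment, the next event of $A$ is a read of a base object that the announcement did not write. By maximality of the preamble, the announcement is then nonempty and begins with a write. So this read completes a RAW.

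Let $F$ be $D_i\sigma_c$ followed by these reads. Then (i) holds. The added events belong to $G_c$ and do not change the memory, so (ii) and (iii) still hold.
\end{proof}

\begin{lemma}
\label{lm:duel}
In the setting of Lemma~\ref{lm:slide}, let $G_1=\{A\}$ and $G_2=\{B\}$. There is a node in which one of $A$ and $B$ has completed its assigned t-read with at least two patterns, and in which only that reader and $U$ have events after $E$.
\end{lemma}
\begin{proof}
Take $c$ and $F$ from Lemma~\ref{lm:slide}, and let $T$ be the member of $G_c$. Let $\gamma$ be the solo run after $F$ in which $T$ finishes its t-read, and let $a$ be the value returned.

Suppose that $\gamma$ has no pattern, and write $\gamma=\rho\cdot\varphi$ as in $(*)$. By (iii), there is a node $F\cdot\eta$ in which $R$ returns $1-a$, where $\eta$ has no events of $T$. Since $\rho$ does not change the memory and $\varphi$ is blind, $F\cdot\rho\cdot\eta\cdot\varphi$ is a node. In it, $T$ returns $a$ and $R$ returns $1-a$, contrary to Lemma~\ref{lm:agree}.

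So $\gamma$ contains a pattern, and by (i) the t-read has two patterns in $F\cdot\gamma$. By (ii), we can delete the events of the other readers after $E$ and still have a node.
\end{proof}

Lemma~\ref{lm:duel} does not let us choose the reader that pays twice. However, it leaves the two readers separated, so it can be applied to them again.

\begin{theorem}
\label{th:main}
Let $M\in\RWF$ be a weak DAP TM for $n\ge3$ processes, and let $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $M$ has an execution in which a read-only transaction with $m$ t-reads, of distinct t-objects, performs at least $m+\min\{m,\lfloor(n-3)/2\rfloor\}$ patterns.
\item If $M$ provides OF TM-liveness and $n\ge5$, then it has an execution in which such a transaction performs at least $2m$ patterns.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=\min\{m,\lfloor(n-3)/2\rfloor\}$ for (a), and $s=m$ for (b). We first construct a clean execution after which some ready transaction $T$ has performed $s$ t-reads with two patterns each, and some process $q$, other than $z$ and the process of $T$, has no events. For $s=0$, the empty execution will do.

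For $s\ge1$, take two processes for transactions $A$ and $B$, and a process $q$ for $R$, all different from $z$. In case (a), at least $n-4\ge 2s-1$ processes remain to run writers. In case (b), at least one remains. We proceed in rounds, before each of which $A$ and $B$ are ready and separated. A round chooses fresh $X_1,X_2$ and moves to the node given by Lemma~\ref{lm:duel}.

In case (a), every round runs its writer on a new process, so the contest exists by Lemma~\ref{lm:writer}(a). In case (b), all writers use one process, and we end each round by running its writer solo until it is t-complete. The next contest then exists by Lemma~\ref{lm:writer}(b).

The t-objects of a round are accessed only by its writer and one of $A$ and $B$, and that writer accesses no others. Hence $A$ and $B$ stay separated. Process $q$ never takes a step. After at most $2s-1$ rounds, one of $A$ and $B$ has performed $s$ t-reads with two patterns each. We stop at that point and call it $T$.

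It remains to add $m-s$ t-reads with one pattern each. Let $E$ be the execution so far, and let $\alpha$ be the solo t-read by $T$ of a fresh t-object $X$. By Lemma~\ref{lm:last}, it returns $0$. Suppose that $\alpha$ has no pattern, and write $\alpha=\rho\cdot\varphi$ as in $(*)$. By Lemma~\ref{lm:writer}(a), $q$ has a solo run $\pi$ after $E$ in which it writes $1$ to $X$ and commits. Then $E\cdot\rho\cdot\pi\cdot\varphi$ is a clean execution. In it, the only writer of $X$ is committed, while $T$ is ready and has read $0$ from $X$. This contradicts Lemma~\ref{lm:last}.

So $\alpha$ has a pattern, and we continue from $E\cdot\alpha$, in which $q$ still has no events. After its $m$th t-read, $T$ commits solo. It has performed at least $2s+(m-s)=m+s$ patterns.
\end{proof}

\section{A tradeoff between read-only and updating transactions}
\label{sec:trade}

In Theorem~\ref{th:main}(b), all $2m$ patterns occur within t-reads. A TM that attains the bound has no pattern left for the reader's $\TryC$. We now put many readers in this position at once, and deduce that a later writer must check on each of them separately.

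\begin{theorem}
\label{th:trade}
Let $M\in\RWF$ be a weak DAP TM with OF TM-liveness for $n\ge6$ processes. Suppose that, for some $m\ge1$, read-only transactions with $m$ t-reads never perform more than $2m$ patterns. Then some transaction that consists of one t-write and $\TryC$, and runs solo from a reachable t-quiescent configuration, accesses at least $\lfloor(n-4)/2\rfloor$ distinct base objects.
\end{theorem}
\begin{proof}
Put $g=\lfloor(n-4)/2\rfloor$. Besides $z$, take one process for writers, one for $R$, and $2g+1$ processes that run one read-only transaction each. As long as two of these $2g+1$ transactions have fewer than $m-1$ t-reads, apply to them a round as in the proof of Theorem~\ref{th:main}(b). They all remain ready and pairwise separated. In the end, at least $2g$ of them have exactly $m-1$ t-reads, each with two patterns. Divide $2g$ of those into groups $G_1$ and $G_2$ of size $g$. Commit the remaining transaction if it has started.

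By Lemma~\ref{lm:writer}(b), we can form one more contest as in Lemma~\ref{lm:slide}, with writer $U$. Take $c$ and $F$ from that lemma. The node $F$ is bivalent, and each member of $G_c$ has already performed a pattern in its $m$th t-read. Go on to the node given by Lemma~\ref{lm:crit}, and let all readers return, with a common value $a$. Each member of $G_c$ performs a further AWAR in doing so.

Commit the readers outside $G_c$, and run $U$ solo until it is t-complete. Call the resulting clean execution $E'$. The only unfinished transactions in $E'$ are the members $B_1,\dots,B_g$ of $G_c$. Each is ready, has read $a$ from $X_c$, and has performed $m$ t-reads and $2m$ patterns.

By hypothesis, the solo $\TryC$ of $B_i$ after $E'$ has no pattern. Write it as $\rho_i\cdot\varphi_i$, as in $(*)$. Then
\[
E''=E'\cdot\rho_1\cdots\rho_g\cdot\varphi_1\cdots\varphi_g
\]
is an execution that ends in a t-quiescent configuration. After $E''$, let the writer process run solo a transaction $V$ that writes $1-a$ to $X_c$ and commits. Let $\pi$ be this run, and let $Q$ be the set of base objects that it accesses.

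Suppose that $|Q|<g$. Each member of $Q$ has at most one last writer in $\varphi_1\cdots\varphi_g$, so some $B_i$ is the last writer of none of them. Delete $\rho_i$ and $\varphi_i$ from $E''$. The result is an execution, because $\rho_i$ does not change the memory and the other $\varphi_j$ are blind. Every member of $Q$ has the same state after it as after $E''$, so $\pi$ extends it.

In this extension, $V$ is committed and $B_i$ is ready. Lemma~\ref{lm:last} gives a serialization in which $B_i$ follows $V$. The only other possible writer of $X_c$ is $U$, which precedes $V$ in real time. So $B_i$ must have read $1-a$ from $X_c$, a contradiction.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

In this section, we give one implementation and two variants of it. The ingredients of the basic implementation are known. It uses the ownership records and status words of DSTM~\cite{HLMS03} and per-process reader flags as in TLRW~\cite{DS10}, and it gives priority to readers, as PermiSTM does~\cite{AH12}. We make no attempt to reclaim memory.

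\begin{theorem}
\label{th:upper}
For every $n$, there are weak DAP TMs $M_1,M_2,M_3\in\RWF$, using only reads, writes and compare-and-swap, with the following properties. Here $A$ is any read-only transaction with $m$ t-reads, in any execution.
\begin{enumerate}[label=(\alph*)]
\item $M_1$ provides wait-free TM-liveness. $A$ performs at most $2m$ patterns, applies at most $5m$ primitives and incurs $O(mn)$ stalls. A write-only transaction applies $O(n)$ primitives per t-object written.
\item $M_2$ provides wait-free TM-liveness. $A$ performs at most $2m+1$ patterns and applies $O(mn)$ primitives. A write-only transaction applies $O(1)$ primitives per t-object written.
\item In $M_3$, where updating transactions may wait for readers, $A$ performs at most $m+\min\{m,n-1\}$ patterns.
\end{enumerate}
\end{theorem}

\head{The implementation $M_1$.}
The code is in Algorithm~\ref{alg}. Identifiers are positive integers, and $\CAS(b,u,v)$ sets $b$ to $v$ if it holds $u$, returning the previous state of $b$ in either case. The base objects are:
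\begin{itemize}
\item $\id{status}[k]$, initially $\live$, for each identifier $k$, and $\id{status}[0]$, initially $\comm$;
\item $\id{own}[X]$, a triple (identifier, old value, new value), initially $(0,0,0)$;
\item $\id{flag}[X][p]$, initially $0$, for each process $p$.
\end{itemize}
Each transaction has a local map $\id{buf}$ and a local set $S$, both initially empty.

\begin{algorithm}[t]
\caption{The implementation $M_1$: transaction $T_k$ of process $p$}
\label{alg}
\begin{algorithmic}[1]
\Function{read}{$X$}
  \If{$\id{buf}[X]$ is defined} \Return $\id{buf}[X]$ \EndIf
  \State $S\gets S\cup\{X\}$;\quad $\id{flag}[X][p]\gets1$ \label{ln:flag}
  \State $(j,\id{old},\id{new})\gets\id{own}[X]$;\quad $s\gets\id{status}[j]$ \label{ln:own}
  \If{$s=\live$} $s\gets\CAS(\id{status}[j],\live,\abo)$ \label{ln:kill} \EndIf
  \State $\id{buf}[X]\gets$ ($\id{new}$ if $s=\comm$, else $\id{old}$);\quad \Return $\id{buf}[X]$
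\EndFunction
\Function{write}{$X,v$}
  \State $\id{buf}[X]\gets v$;\quad \Return $\id{ok}$
\EndFunction
\Function{tryC}{}
  \If{$\Wset(T_k)=\emptyset$} \textsc{release}();\quad \Return $C_k$ \EndIf
  \State $d\gets\comm$
  \ForAll{$X\in\Wset(T_k)$}
    \If{not \textsc{acquire}($X$)} $d\gets\abo$;\quad \textbf{break} \EndIf
  \EndFor
  \State $s\gets\CAS(\id{status}[k],\live,d)$ \label{ln:commit}
  \State \textsc{release}() \label{ln:rel}
  \State \Return ($C_k$ if $s=\live$ and $d=\comm$, else $A_k$)
\EndFunction
\Function{acquire}{$X$}
  \State $L\gets\id{own}[X]$;\quad $(j,\id{old},\id{new})\gets L$;\quad $s\gets\id{status}[j]$
  \If{$s=\live$} \Return false \EndIf
  \State $v\gets$ ($\id{new}$ if $s=\comm$, else $\id{old}$)
  \If{$\CAS(\id{own}[X],L,(k,v,\id{buf}[X]))\ne L$} \Return false \label{ln:install} \EndIf
  \State \Return \textsc{free}($X$)
\EndFunction
\Function{free}{$X$}
  \State read $\id{flag}[X][q]$ for all $q\ne p$;\quad \Return whether all were $0$
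\EndFunction
\Function{release}{}
  \ForAll{$X\in S$} $\id{flag}[X][p]\gets0$ \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\head{The variant $M_2$.}
Here departing readers scan the flags on behalf of future writers. We add a register $\id{last}[X]$, initially $0$, and bits $\id{clear}[X][\ell]$, initially $1$ for $\ell=0$ and $0$ otherwise. There are three changes.
\begin{itemize}
\item Line~\ref{ln:flag} ends with the additional write $\id{last}[X]\gets k$.
\item After lowering all its flags, \textsc{release} reads, for each $X\in S$, first $\ell_X\gets\id{last}[X]$ and then all flags of $X$. When all these reads are done, it writes $\id{clear}[X][\ell_X]\gets1$ for each $X\in S$ whose flags were all read as $0$.
\item For $X\notin S$, \textsc{free}($X$) just reads $\ell\gets\id{last}[X]$ and returns whether $\id{clear}[X][\ell]=1$.
\end{itemize}

\head{The variant $M_3$.}
This is $M_1$ with one addition after line~\ref{ln:rel}. For each $X\in\Wset(T_k)$ and each process $q$ in turn, the transaction waits until it reads $\id{flag}[X][q]=0$.

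\medskip
We say that a transaction \emph{registers} on $X$ when it finishes line~\ref{ln:flag} for $X$, and \emph{installs} on $X$ when its CAS in line~\ref{ln:install} succeeds. A status other than $\live$ is \emph{final}, since it never changes. An updating transaction makes its status final before it becomes t-complete.

\begin{lemma}
\label{lm:free}
The following hold in all three implementations.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $T$ registers on $X$ before another transaction calls \textsc{free}$(X)$, and that the call returns true. Then $T$ lowers its flag on $X$ before the call returns.
\item Every call of \textsc{free} by a transaction running solo from a t-quiescent configuration returns true.
\end{enumerate}
\end{lemma}
\begin{proof}
Every transaction lowers its flags before it becomes t-complete. So both assertions are immediate for a call that scans the flags. Consider a call in $M_2$ with $X\notin S$, and let $\ell$ be the value that it reads from $\id{last}[X]$.

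(a) Each identifier is written to $\id{last}[X]$ at most once, and $0$ is never written. The write of $\ell$ is the write of $T$ or a later one. Hence a transaction that set $\id{clear}[X][\ell]$ read $\ell$ after $T$ raised its flag. It then read that flag as $0$, so $T$ had lowered it.

(b) If no transaction has registered on $X$, then $\ell=0$ and the call returns true. Otherwise, consider the last lowering of a flag of $X$ before the t-quiescent configuration. Each registration is followed by a lowering by the same transaction. So from this last lowering on, all flags of $X$ are $0$ and $\id{last}[X]=\ell$. The transaction that performed the lowering therefore set $\id{clear}[X][\ell]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We treat the three implementations together until we count their costs.

\emph{Strict serializability.}
If $\id{own}[X]=(j,\id{old},\id{new})$, define the \emph{current value} of $X$ to be $\id{new}$ if $\id{status}[j]=\comm$, and $\id{old}$ otherwise. A triple is replaced only when its status is final, and the installing transaction copies the current value into its own old field. Thus installing does not change the current value.

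Only $T_k$ can set $\id{status}[k]$ to $\comm$, in line~\ref{ln:commit}. Call this event its \emph{commit point}. By then it has installed on its whole write set, and none of its triples has been replaced, because its status was $\live$. So current values change only at commit points, and each commit point applies exactly the buffered writes of its transaction.

Suppose that a t-read of $X$ by $T$ reads a triple naming $j$ in line~\ref{ln:own} and returns $v$. We claim that $v$ is the current value of $X$ from the last primitive of the t-read until $T$ lowers its flag on $X$ or reaches its own commit point. After that last primitive, $\id{status}[j]$ is final and selects $v$ from the triple. So the claim holds while the triple is in place. If the triple is replaced, its status is already final, and the current value at the replacement is $v$. Any transaction other than $T$ that installs on $X$ after $T$ read the triple calls \textsc{free}($X$) after $T$ registered. By Lemma~\ref{lm:free}(a), it has no commit point before $T$ lowers its flag. This proves the claim.

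Now place each updating transaction that has a commit point at that point. Place each committed read-only transaction at the last primitive of its t-reads, or at its first event if there is none. These points lie within the transactions' intervals, so their order respects real time. By the claim, all values that a transaction obtained from shared memory are current just before its point. The remaining t-reads are answered correctly from $\id{buf}$. The order is therefore a serialization.

\emph{Progress.}
Apart from the waiting in $M_3$, which only updating transactions perform, all loops are bounded. Read-only transactions never abort. In a solo run from a t-quiescent configuration, every triple of an earlier transaction has a final status, every CAS succeeds, and \textsc{free} returns true by Lemma~\ref{lm:free}(b). All flags are $0$ after line~\ref{ln:rel}, so there is no waiting, and the transaction commits.

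\emph{Weak DAP.}
A base object indexed by $X$ is accessed only by transactions with $X$ in their data sets. It remains to consider $T$ and $T'$ that concurrently contend on $\id{status}[j]$ after $E$, where $T$, say, is poised to apply a CAS. Then $j\ne0$. A transaction other than $T_j$ accesses $\id{status}[j]$ only after finding $j$ in $\id{own}[X]$ for some $X$ in its own data set. Hence both $\Dset(T)$ and $\Dset(T')$ meet $\Wset(T_j)$.

Either $T=T_j$, or $T$ read $\id{status}[j]=\live$ after $T_j$ installed. In the latter case, $T_j$ had started and was not t-complete at that moment, so it is concurrent with $T$. In both cases, $\Dset(T)$ and $\Dset(T')$ intersect or are joined by an edge of $G(T,T',E)$.

\emph{Costs.}
In $M_1$, a read-only transaction applies at most four primitives per t-read and one more per t-object in \textsc{release}. Each primitive incurs at most $n-1$ stalls. The other bounds on the number of primitives follow directly from the code.

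Consider the sequence of primitives of $A$. Every pattern spans an AWAR, or a write directly followed by a read. Each t-read contributes at most one such write--read pair (lines~\ref{ln:flag}--\ref{ln:own}) and at most one AWAR (line~\ref{ln:kill}). In $M_1$ and $M_3$, \textsc{release} only writes. In $M_2$, it writes, then reads, then writes, which adds one pair. This gives the bounds $2m$ and $2m+1$.

For $M_3$, it remains to show that $A$ applies at most $n-1$ AWARs. Suppose that $A$ applies a CAS to $\id{status}[j]$. That status is final afterwards, so this happens at most once for each $j$. Before the CAS, $A$ raised its flag on some $X\in\Wset(T_j)$ and then read $\id{status}[j]=\live$. Since $T_j$ starts waiting only when its status is final, it cannot become t-complete before $A$ lowers that flag. Its process thus starts no new transaction until the t-reads of $A$ are over. So $A$ applies at most one CAS for each other process.
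\end{proof}

\begin{corollary}
For weak DAP TMs in $\RWF$, the optimal worst-case number of patterns of a read-only transaction with $m\ge1$ t-reads is exactly $2m$ when $n\ge2m+3$. Among such TMs with OF TM-liveness, or with wait-free TM-liveness, it is exactly $2m$ for all $n\ge5$.
\end{corollary}

\section{Related work}
\label{sec:related}

Attiya, Hillel and Milani~\cite{AHM11} showed that wait-free read-only transactions cannot be invisible in a weak DAP TM, and gave a linear bound on their writes under a stronger form of DAP. Kuznetsov and Ravi~\cite{KR14} proved the bound of $m-1$ patterns, which is, to our knowledge, the best previous one for weak DAP TMs in $\RWF$. Our Lemma~\ref{lm:last} and the last part of the proof of Theorem~\ref{th:main} adapt their argument, and the step from $m-1$ to $m$ only takes one more t-object. Their bound is attained in a solo execution. The second pattern requires concurrency, since a read-only transaction of $M_1$ that runs solo from a t-quiescent configuration performs only $m$ patterns.

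Perelman, Fan and Keidar~\cite{PFK10} and Peluso \emph{et al.}~\cite{PPRRQ15} proved impossibility results for DAP TMs whose read-only transactions never abort, under stronger progress requirements for updating transactions or with invisible reads. The latter paper also gives an implementation that relaxes real-time order and serializability. PermiSTM, by Attiya and Hillel~\cite{AH12}, is a DAP TM that never aborts read-only transactions, and is the closest predecessor of $M_1$. It promises more to updating transactions than $M_1$, whose readers abort the writers that they meet.

For obstruction-free TMs, Guerraoui and Kapa{\l}ka~\cite{GK08} showed that the consensus number is $2$. In contrast, the consensus number required by Corollary~\ref{cr:rw} grows with $n$. Kuznetsov and Ravi~\cite{KR15} proved that one t-read of an obstruction-free TM may incur $n-1$ stalls and that, under opacity and a stronger form of DAP, a read-only transaction may perform $\Omega(n)$ patterns. Those results require every transaction without step contention to commit, so they do not apply to $\RWF$. The same paper gives a DAP TM from reads and writes, with $O(1)$ patterns per transaction, in which read-only transactions may abort. The costs established here thus disappear if read-only transactions need not commit.

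The RAW/AWAR metric and observation $(*)$ are due to Attiya \emph{et al.}~\cite{AGK11}. Once Lemma~\ref{lm:agree} is available, Lemma~\ref{lm:crit} follows the classical arguments of~\cite{FLP85,Her91,Rup00}. Dwork, Herlihy and Waarts~\cite{DHW97} used critical configurations to bound the contention of wait-free consensus. The erasure of a process whose writes are not seen, in Theorem~\ref{th:trade}, goes back to Burns and Lynch~\cite{BL93}. Hendler~\cite{Hen16} proved a tradeoff of a similar spirit for reader-writer locks, between the remote memory references of a reader's exit and those of a writer's entry. Theorem~\ref{th:trade} concerns a different measure and allows arbitrary primitives.

\section{Concluding remarks}
\label{sec:disc}

We have determined the cost of wait-free read-only transactions in deterministic, strictly serializable, weak DAP TMs with sequential progress. With OF TM-liveness and at least five processes, the optimal worst-case cost is two patterns and $\Theta(n)$ stalls per t-read. Allowing one more pattern per read-only transaction reduces the cost of a transaction with a single t-write from $\Theta(n)$ steps to $O(1)$. For $n\ge4$, base objects of consensus number at least $n-2$ are needed even without TM-liveness.

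Several questions are left open. If updating transactions may wait and $n<2m+3$, our bounds on the number of patterns beyond the first $m$ differ by a factor of about two for large $n$. What is the exact value? Can a TM combine $2m+O(1)$ patterns with a constant number of steps per t-object for all transactions? Finally, Lemma~\ref{lm:last} uses real-time order, and we do not know which of our lower bounds hold when only the order of each process's own transactions has to be respected.

\end{document}
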